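# A SHORT PROOF THAT LOGARITHMIC INTERVENTIONS SUFFICE, WITHOUT FAITHFULNESS

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning asks when latent causal variables and their graph are determined by nonlinear observations. Cao et al. (2026) proved that same-unit pairs from $\lceil\log_2(d+1)\rceil$ environments with hidden targets identify a $d$-node model satisfying terminal-response faithfulness (TRF), and that this count is optimal for $d\ge2$. We give a short, self-contained proof that uses one change-of-variables lemma and does not need TRF. The residual coordinates are recovered from the equality case of the arithmetic–geometric mean inequality. The causal order is recovered from the symmetry of conditional independence: every non-sink is conditionally dependent on some other node in exactly the environments that target that other node, and no sink is. All conclusions of the original theorem follow for arbitrary distinct nonzero target signatures, including the correctness of every run of its peeling algorithm.

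## 1 Introduction

Observing one unit before and after an intervention can reveal causal variables that a nonlinear decoder has mixed. Such pairs identify the model when interventions change one node at a time (Brehmer et al., 2022), and identify an abstraction of it when they change arbitrary subsets (Li et al., 2025). Cao et al. (2026) obtained full identification from labeled environments with hidden multi-node targets. Their design condition is that the *signatures*, the sets of environments targeting each node, be distinct and nonempty. Logarithmically many environments therefore suffice.

Their proof, the only earlier one we know of, overcomes two obstacles. First, nested signatures appear to allow triangular mixing of the residuals, which they exclude by an induction on conditional laws. Second, a non-sink might pass their sink test. They exclude this with a case analysis on signatures, five lemmas on log-density derivatives, and the TRF assumption that every non-sink affects a current sink.

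Each obstacle yields to an elementary fact. For the first, minimality leaves only one term in the Jacobian determinant of a candidate chart. The factors of that term have absolute values with product one and integrals at most one, so the arithmetic–geometric mean (AM–GM) inequality makes each equal to $\pm1$.

For the second, take a non-sink $j$ and let $\ell$ be the *last* node that responds to its residual. Later nodes do not affect the conditional law of residual $j$, so they can be discarded, and then $\ell$ is a sink. Conditional dependence between $j$ and $\ell$ is symmetric, so we may compute it from the side of $\ell$, where the conditional law is explicit. It occurs exactly when $\ell$ is targeted, which rules out $j$ passing the test.

The paper makes three contributions:

1. *Residual identification without induction.* One application of AM–GM replaces the ordering of signatures and the triangular rigidity argument.
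2. *Sink identification by symmetry.* One identity replaces the derivative lemmas and the case analysis. It also gives a sink test that uses only conditional independence.
3. *Full identification without TRF.* The main theorem and optimal count of Cao et al. (2026, Theorem 4.3 and Corollary 4.4) hold even when causal paths cancel.

## 2 Problem formulation

A measurable function $\phi$ on a product of open intervals *ignores* $u_k$ if $\phi(u)=\phi(u_{-k},t)$ for almost every $(u,t)$. Otherwise it *depends on* $u_k$. For continuous $\phi$, ignoring $u_k$ means that this equality holds everywhere. We write $\partial_k$ for the derivative in coordinate $k$.

### 2.1 Latent structural model

Let $\mathcal G$ be a directed acyclic graph (DAG) on $[d]$, let $U$ be uniform on $(0,1)^d$, and let

$$Z_i=f_i(Z_{\mathrm{pa}(i)},U_i),\qquad X=g(Z).\tag{1}$$

Each $f_i(z_{\mathrm{pa}(i)},\cdot)$ is an increasing $C^1$ diffeomorphism from $(0,1)$ onto an open interval $I_i$ that does not vary with the parents. Every edge is active: for each parent, some change in that argument alone changes $f_i$. The solution map $F:(0,1)^d\to\prod_iI_i$, defined by $Z=F(U)$, is $C^1$. The decoder $g$ is a $C^1$ diffeomorphism from $\prod_iI_i$ onto an observation space $\mathcal X$ shared by all models under comparison.

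The coordinate $F_i$ is a function of $u_i$ and the residuals of the ancestors of $i$, and $\partial_iF_i>0$. Hence $F$ is a diffeomorphism, with inverse $\Psi_i(z)=f_i(z_{\mathrm{pa}(i)},\cdot)^{-1}(z_i)$. Two bijections agree exactly when their inverses agree, so for $j\ne i$,

$$j\to i\iff \Psi_i\text{ depends on }z_j.\tag{2}$$

The *residual chart* is $q=\Psi\circ g^{-1}$. A set $R\subseteq[d]$ is *ancestor closed* if it contains the parents of all its members. The equations indexed by such a set form a model of their own, with solution map $F_R$ and inverse $\Psi_R$.

### 2.2 Labeled paired interventions

Environment $e\in[m]$ has an unobserved target set $S_e\subseteq[d]$. For $i\in S_e$, the variable $Z_i^{(e)}$ is drawn from a positive continuous density on $I_i$, with CDF $N_i^e$. These draws are independent of each other and of $U$. Every other node obeys $Z_i^{(e)}=f_i(Z^{(e)}_{\mathrm{pa}(i)},U_i)$, and $X^{(e)}=g(Z^{(e)})$.

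The *observed laws* are those of $X$ and of each pair $(X,X^{(e)})$. The signature of node $i$ is

$$\sigma_i=\{e\in[m]:i\in S_e\}.$$

### 2.3 Assumptions that are not needed

Cao et al. (2026) also assume TRF: for every ancestor-closed $R$ and every non-sink $j$ of $\mathcal G[R]$, some sink $\ell$ of $\mathcal G[R]$ has $\partial_jF_\ell\not\equiv0$. They further assume a positive density on each paired support, and one more derivative of the mechanisms, decoder and replacement densities. We use none of these conditions, so our model class contains theirs.

### 2.4 Identification target

Two models are *causally equivalent* if one relabeling of the nodes achieves three things: the DAGs coincide, each $\tilde q_i$ equals $q_i$ or $1-q_i$, and each $(\tilde g^{-1})_i$ is a strictly monotone function of $(g^{-1})_i$. The goal is to determine this equivalence class from the observed laws.

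## 3 Peeling and dependence signatures

We recall the conditional-foliation peeling (CFP) procedure of Cao et al. (2026) and introduce the one new object used to analyze it.

### 3.1 Minimum-code chart

Let $h:\mathcal X\to(0,1)^d$ be a $C^1$ diffeomorphism and let $\lambda_1,\dots,\lambda_d\subseteq[m]$. The pair $(h,\lambda)$ is *feasible* if $h(X)$ is uniform and

$$h_j(X)=h_j(X^{(e)})\quad\text{almost surely whenever }e\notin\lambda_j.$$

A *minimizer* is a feasible pair with the least value of $\sum_j|\lambda_j|$. The original criterion also requires the $\lambda_j$ to be distinct and nonempty. By Theorem 4.1, this leaves the minimizers unchanged when the true signatures have those properties.

### 3.2 Conditional CDFs and dependence signatures

Fix a minimizer and a set $R\subseteq[d]$. Let $p_e^R$ be the density of $h_R(X^{(e)})$. For $j\in R$, the conditional CDF of coordinate $j$ given the others is defined almost everywhere (a.e.) by

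$$C^R_{j,e}(u)=\frac{\int_0^{u_j}p_e^R(u_{-j},t)\,dt}{\int_0^1p_e^R(u_{-j},t)\,dt}.\tag{3}$$

Coordinate $j$ *passes the CFP test* on $R$ if

$$\begin{aligned}
C^R_{j,e}&=u_j&&\text{a.e., for all }e\notin\lambda_j,\\
C^R_{j,e}&=\Gamma_{e,e'}\circ C^R_{j,e'}&&\text{a.e., for all }e,e'\in\lambda_j,
\end{aligned}\tag{4}$$

for some increasing homeomorphisms $\Gamma_{e,e'}$ of $(0,1)$.

**Definition 3.1 (Dependence signature).** For distinct $j,k\in R$, let

$$D_R(j,k)=\{e\in[m]:C^R_{j,e}\text{ depends on }u_k\}.$$

These are the environments in which coordinates $j$ and $k$ are conditionally dependent given the rest of $R$. The definition is therefore symmetric, as Appendix D verifies:

$$D_R(j,k)=D_R(k,j).\tag{5}$$

### 3.3 A three-node example with cancellation

Put $E_i=\Phi^{-1}(U_i)$, where $\Phi$ is the standard normal CDF, and consider

$$Z_1=E_1,\qquad Z_2=Z_1+E_2,\qquad Z_3=Z_2-Z_1+E_3.$$

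Cao et al. (2026) use this model to illustrate a failure of TRF: the only sink is $Z_3=E_2+E_3$, which does not respond to $U_1$.

Take standard normal replacements and two environments, $S_{\mathrm A}=\{1,2\}$ and $S_{\mathrm B}=\{1,3\}$. In the coordinates $x_i=\Phi^{-1}(u_i)$, the two residual densities are proportional to

$$e^{-[x_1^2+(x_1+x_2)^2+x_3^2]/2}\qquad\text{and}\qquad e^{-[x_1^2+x_2^2+(x_2+x_3)^2]/2}.$$

For $R=\{1,2,3\}$, the cross terms give

$$D_R(1,2)=\{\mathrm A\}=\sigma_2,\qquad D_R(2,3)=\{\mathrm B\}=\sigma_3,\qquad D_R(1,3)=\varnothing.$$

Nodes 1 and 2 each display the signature of another node. The sink displays only its own.

### 3.4 Peeling and graph recovery

**Algorithm 1 (CFP; Cao et al., 2026).**

1. Choose any minimizer $(h,\lambda)$ and set $R=[d]$.
2. While $R\neq\varnothing$, choose any $j\in R$ that passes (4) and any $e_j\in\lambda_j$. Let $Y_j$ be the continuous version of $C^R_{j,e_j}$, viewed as a function on $(0,1)^d$. Delete $j$ from $R$.
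3. Set $H=Y^{-1}$. Return $Y$ and the graph with edges $j\to i$ for $j\ne i$ and $\partial_jH_i\not\equiv0$.

Every step refers only to the observed laws.

## 4 Identification results

### 4.1 Residual coordinates and target signatures

**Theorem 4.1 (Residual identification).** *The true pair $(q,\sigma)$ is a minimizer. If the signatures are distinct, then for every minimizer $(h,\lambda)$ there is a permutation $\pi$ such that, for all $i$,*

$$\lambda_{\pi(i)}=\sigma_i\qquad\text{and}\qquad h_{\pi(i)}\in\{q_i,\,1-q_i\}.$$

The Jacobian determinant of $h\circ q^{-1}$ reduces to one term, and AM–GM determines its factors (Appendix C). From now on, the coordinates of a minimizer are labeled so that $\pi$ is the identity.

### 4.2 Sink characterization

**Theorem 4.2 (Sinks from dependence signatures).** *Suppose that the signatures are distinct and nonempty, and fix any minimizer. For every ancestor-closed $R$ and every $j\in R$, the following are equivalent:*

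*(a) $j$ is a sink of $\mathcal G[R]$;*

*(b) $j$ passes the CFP test on $R$;*

*(c) $D_R(j,k)\in\{\varnothing,\sigma_j\}$ for every $k\in R\setminus\{j\}$.*

The substantive implication is (c)⇒(a). For a non-sink $j$, let $\ell$ be the last node of $R$ that responds to $u_j$, and let $Q$ consist of the nodes of $R$ up to and including $\ell$. Appendix D shows that

$$D_R(j,\ell)=D_Q(j,\ell)=D_Q(\ell,j)=\sigma_\ell,\tag{6}$$

and $\sigma_\ell$ is neither $\varnothing$ nor $\sigma_j$.

### 4.3 Full causal identification

**Theorem 4.3 (Identification without TRF).** *Suppose that the signatures are distinct and nonempty. Whatever minimizer, passing coordinates and targeting environments are chosen, Algorithm 1 runs to completion and recovers:*

*(i) the residuals and targets: $h_i\in\{q_i,1-q_i\}$ and $\lambda_i=\sigma_i$;*

*(ii) the endogenous variables: $Y_i(h(g(z)))$ is a strictly monotone function of $z_i$ alone;*

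*(iii) the entire DAG $\mathcal G$, under the same labels.*

*Every model with the same observed laws is causally equivalent to the given one.*

Each deleted sink contributes one endogenous coordinate, and (2) supplies the edges (Appendix E).

### 4.4 Optimal intervention complexity

Call a design $(S_1,\dots,S_m)$ *identifying* if the observed laws of every model run under it determine that model up to causal equivalence, with the targets hidden. Let $m^\star(d)$ be the least size of an identifying design.

**Corollary 4.4 (Optimal count).** *For $d\ge2$, a design is identifying if and only if its signatures are distinct and nonempty. Hence*

$$m^\star(d)=\lceil\log_2(d+1)\rceil\quad(d\ge2),$$

*while $m^\star(1)=0$. The same statements hold within the smaller model class of Cao et al. (2026).*

Necessity follows from two modifications of one Gaussian model (Appendix F).

## 5 Discussion and conclusion

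Distinct signatures do both jobs in this proof. They single out one term of a Jacobian determinant, which fixes the residuals. They also distinguish a node from the last node that responds to it, which fixes the order. That last node always exists, so there is no need to assume that the response reaches a sink.

Cao et al. (2026) describe a tradeoff in which single-node designs need no response condition while compressed designs rely on TRF. At the population level this tradeoff disappears: their algorithm, unchanged, is correct for optimally compressed designs even under path cancellation. Their finite-sample guarantees are separate results with quantitative margin assumptions, and we do not address them.

# Appendix

## A Related work

**The original theorem.** The model, the minimum-code criterion, CFP and the optimal count are due to Cao et al. (2026). We also retain, and reprove, several steps of their argument: the density factorization, the containment of signatures, the edge criterion (2), and the peeling induction. Comparing a non-sink's signature with that of a responsive descendant is their idea, and Appendix F adapts their two counterexamples. Table 1 lists what changes.

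**Table 1:** The two proofs. Lemma counts refer to the conference submission version of the original paper.

| Step | Cao et al. (2026) | This paper |
|---|---|---|
| Residual rigidity | Order the signatures, derive triangular form, induct on conditional laws | AM–GM |
| Marginal densities | Integrate out nodes in reverse order | One change of variables |
| Reflections | Transform densities, CDFs and tests | Change the sign of $Z_i$ |
| Rejecting non-sinks | TRF, two signature cases, five derivative lemmas | Identity (6) |
| Auxiliary lemmas used | Fifteen | One |

**Pairs and logarithmic designs.** Brehmer et al. (2022) use the invariance of untargeted residuals and a change-of-variables formula for the intervened ones. Logarithmic designs were known for observed variables (Eberhardt et al., 2005), for temporal latent models with known targets (Lippe et al., 2022), and for linear latent models with hidden targets (Lee et al., 2026).

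**Techniques.** Extracting a permutation from a nonzero determinant and then comparing sparsity appears in Lachapelle et al. (2022). The map $A^e$ below is a Knothe–Rosenblatt map (Rosenblatt, 1952; Knothe, 1957), and applying AM–GM to a Jacobian is the device of Knothe's proof of the Brunn–Minkowski inequality. Xi and Bloem-Reddy (2023) use the rigidity of triangular maps for identifiability. The symmetry of conditional independence is classical (Dawid, 1979). Spantini et al. (2018) relate conditional independence to the sparsity of triangular maps, and Akbari et al. (2023) apply such maps to causal discovery.

**Path cancellation.** For observed variables and known targets, Mazaheri et al. (2026) handle cancellation through a child reached by only one directed path. We use the last responding node instead, because it can be made a sink without changing the conditional law under test.

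## B Environments as triangular maps

One explicit map makes the residuals of an environment uniform. Put $V^e=q(X^{(e)})$ and define

$$A_i^e(u)=\begin{cases}u_i,&e\notin\sigma_i,\\ N_i^e(F_i(u)),&e\in\sigma_i.\end{cases}\tag{7}$$

**Lemma B.1 (Uniformization).** *Take $h=q$ in (3). For every environment $e$ and ancestor-closed set $R$:*

*(a) a continuous $\phi:(0,1)^d\to\mathbb R$ satisfies $\phi(U)=\phi(V^e)$ almost surely if and only if it ignores $u_i$ for every $i\in S_e$;*

*(b) $p_e^R=\prod_{i\in R}\partial_iA_i^e$, and every factor is positive;*

*(c) if $j$ is a sink of $\mathcal G[R]$, then $C^R_{j,e}=A_j^e$.*

*Proof.* Each $A_i^e$ is a $C^1$ function of $u_i$ and the ancestral residuals, and is an increasing diffeomorphism of $(0,1)$ in $u_i$. Thus $A_R^e=(A_i^e)_{i\in R}$ can be inverted one coordinate at a time, and its Jacobian is triangular with positive diagonal. It is therefore a diffeomorphism of $(0,1)^R$.

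Write $S=S_e$. For $i\notin S$ we have $V_i^e=\Psi_i(Z^{(e)})=U_i$. For $i\in S$ we have $A_i^e(V^e)=N_i^e(Z_i^{(e)})=:W_i$. Hence

$$A^e(V^e)=(U_{S^c},W),\qquad (U,W)\text{ uniform on }(0,1)^d\times(0,1)^S.\tag{8}$$

(a) Sufficiency follows from $V^e_{S^c}=U_{S^c}$. Conversely, suppose $\phi(U)=\phi(V^e)$ almost surely. By (8),

$$\phi(u)=\phi\big((A^e)^{-1}(u_{S^c},w)\big)$$

for almost every $(u,w)$, and so for all $(u,w)$ by continuity. Given any $v$ with $v_{S^c}=u_{S^c}$, the choice $w=A_S^e(v)$ yields $\phi(u)=\phi(v)$.

(b) By (8), $A_R^e(V_R^e)$ is uniform. The density of $V_R^e$ is therefore the Jacobian determinant of $A_R^e$.

(c) If $j$ is a sink, every factor in (b) with $i\ne j$ ignores $u_j$ and cancels in (3). The remaining factor $\partial_jA_j^e$ integrates to $A_j^e(u)$ over $(0,u_j)$ and to $1$ over $(0,1)$. ∎

## C Residual and signature identification

*Proof of Theorem 4.1.* The pair $(q,\sigma)$ is feasible by Lemma B.1(a). Let $(h,\lambda)$ be any feasible pair and put $T=h\circ q^{-1}$. This $C^1$ diffeomorphism of the cube preserves Lebesgue measure, so at every point

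$$1=|\det \mathrm DT|=\Big|\sum_\pi\operatorname{sgn}(\pi)\prod_i\partial_iT_{\pi(i)}\Big|.\tag{9}$$

If $e\in\sigma_i\setminus\lambda_j$, then $T_j$ ignores $u_i$ by Lemma B.1(a). So any permutation whose term in (9) is not identically zero satisfies

$$\sigma_i\subseteq\lambda_{\pi(i)}\quad\text{for all }i.\tag{10}$$

At least one such permutation exists. Thus $\sum_i|\sigma_i|\le\sum_j|\lambda_j|$, and $(q,\sigma)$ is a minimizer.

Now let $(h,\lambda)$ be a minimizer and let the signatures be distinct. Every inclusion in (10) is then an equality, which determines $\pi$ uniquely. Relabel the outputs so that $\pi$ is the identity. Only one term of (9) remains:

$$\prod_i|\partial_iT_i|\equiv1.$$

In particular, $\partial_iT_i$ never vanishes. So $T_i$ is monotone in $u_i$ with values in $(0,1)$, which gives $\int_0^1|\partial_iT_i|\,du_i\le1$. Integrating AM–GM over the cube,

$$1=\int\prod_i|\partial_iT_i|^{1/d}\;\le\;\int\frac1d\sum_i|\partial_iT_i|\;\le\;1.$$

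Equality forces $|\partial_iT_i|=1$ almost everywhere for each $i$. By continuity and connectedness, $\partial_iT_i\equiv1$ or $\partial_iT_i\equiv-1$. The only maps of $(0,1)$ into itself with these slopes are $t\mapsto t$ and $t\mapsto1-t$. Hence $T_i\equiv u_i$ or $T_i\equiv1-u_i$. ∎

**Reduction to $h=q$.** For each $i$ with $h_i=1-q_i$, rewrite the model in the variables $1-U_i$, $-Z_i$ and $-Z_i^{(e)}$, absorbing the sign into the decoder and the children's mechanisms. Each mechanism is still increasing in its residual. The result is a model of Section 2 with the same observations, DAG and targets, and its residual chart is $h$. Sign changes do not affect the conclusions of Theorems 4.2 and 4.3, so we may assume $h=q$ and $\lambda=\sigma$ in proving them.

## D Proof of the sink characterization

We first verify the symmetry (5). Write $(s,t,w)=(u_j,u_k,u_{R\setminus\{j,k\}})$. Let $p$ denote $p_e^R$ and its marginals, all positive and finite a.e. The CDF $C^R_{j,e}$ ignores $t$ exactly when its density $p(s,t,w)/p(t,w)$ does. This happens exactly when that density equals $p(s,w)/p(w)$, its average over $t$ given $w$. Thus $e\notin D_R(j,k)$ if and only if

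$$p(s,t,w)\,p(w)=p(s,w)\,p(t,w)\quad\text{a.e.},$$

a condition symmetric in $j$ and $k$.

*Proof of Theorem 4.2.* **(a)⇒(b).** By Lemma B.1(c), $C^R_{j,e}=A_j^e$. By (7), the test (4) holds with $\Gamma_{e,e'}=N_j^e\circ(N_j^{e'})^{-1}$.

**(b)⇒(c).** For $e\notin\sigma_j$, the CDF equals $u_j$ and ignores $u_k$. The CDFs with $e\in\sigma_j$ are injective transformations of one another, so either all of them depend on $u_k$ or none does.

**(c)⇒(a).** Fix a topological order. Let $\ell$ be the last node of $R$ for which $F_\ell$ depends on $u_j$. Node $j$ has this property and no earlier node does, so either $\ell=j$ or $\ell$ comes after $j$.

Suppose that $\ell$ comes after $j$. Let $Q$ consist of the nodes of $R$ up to and including $\ell$. This set is ancestor closed, contains $j$, and has $\ell$ as a sink. The three equalities in (6) hold for the following reasons.

1. For $i\in R\setminus Q$, the function $F_i$ ignores $u_j$ by the choice of $\ell$, and hence so do $A_i^e$ and $\partial_iA_i^e$. These factors of $p_e^R$ cancel in (3), so Lemma B.1(b) gives $C^R_{j,e}(u_R)=C^Q_{j,e}(u_Q)$ a.e. Therefore $D_R(j,\ell)=D_Q(j,\ell)$.
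2. By (5), $D_Q(j,\ell)=D_Q(\ell,j)$.
3. By Lemma B.1(c), $C^Q_{\ell,e}=A_\ell^e$. For $e\notin\sigma_\ell$ this is $u_\ell$, which ignores $u_j$. For $e\in\sigma_\ell$ it is $N_\ell^e\circ F_\ell$, which depends on $u_j$. Therefore $D_Q(\ell,j)=\sigma_\ell$.

Since $\sigma_\ell\notin\{\varnothing,\sigma_j\}$, this contradicts (c).

Hence $\ell=j$. Varying $u_j$ alone then fixes every other coordinate of $F_R$, while $F_j$ sweeps out all of $I_j$. So the bijection $F_R$ maps each full line in direction $j$ onto a full line in direction $j$, and its inverse $\Psi_R$ does the same. Thus $\Psi_i$ ignores $z_j$ for all $i\in R\setminus\{j\}$. By (2), $j$ has no child in $R$. ∎

## E Full causal identification from the observed laws

*Proof of Theorem 4.3.* Part (i) is Theorem 4.1. Reduce to $h=q$ as in Appendix C.

The set $[d]$ is ancestor closed, deleting a sink preserves ancestor closure, and every nonempty DAG has a sink. By Theorem 4.2, the algorithm therefore always has a passing coordinate, and every coordinate $j$ that it selects is a current sink. An environment $e_j$ exists because $\sigma_j\ne\varnothing$. Lemma B.1(c) and the uniqueness of continuous versions give

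$$Y_j=N_j^{e_j}\circ F_j.$$

Thus $Y_j(q(g(z)))=N_j^{e_j}(z_j)$, which proves (ii).

Let $M(z)=(N_j^{e_j}(z_j))_{j\in[d]}$. This is a coordinatewise diffeomorphism, and $H=\Psi\circ M^{-1}$. So $\partial_jH_i\not\equiv0$ exactly when $\Psi_i$ depends on $z_j$, and (2) proves (iii).

Finally, consider a second model with the same observed laws. Its true pair is a minimizer by the first assertion of Theorem 4.1. By the second assertion, its signatures are a permutation of the $\sigma_i$, so they too are distinct and nonempty. A single run of Algorithm 1 now satisfies (i)–(iii) for both models, which makes them causally equivalent. ∎

## F Sharp intervention lower bound

*Proof of Corollary 4.4.* Distinct nonempty signatures suffice by Theorem 4.3.

For necessity, let $d\ge2$. Start from the model with the empty graph, $Z_i=E_i=\Phi^{-1}(U_i)$, the identity decoder and standard normal replacements.

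*Empty signature.* Suppose $\sigma_j=\varnothing$ and pick $k\neq j$. Form a second model with $Z_j=Z_k+E_j$ and decoder coordinate $x_j=z_j-z_k$, leaving everything else unchanged. Node $j$ is never replaced, so both models have $X_j=X_j^{(e)}=E_j$, and their other observed coordinates also agree. The observed laws coincide, but only the second DAG has an edge.

*Repeated signature.* Suppose $\sigma_j=\sigma_k$ with $j\ne k$. Form a second model whose decoder rotates the $(j,k)$ plane by $\pi/4$. In each environment, this standard Gaussian block is either retained whole or redrawn whole, independently of the other coordinates. The rotation therefore preserves every observed law. However, the new latent variables are $(x_j\pm x_k)/\sqrt2$ up to sign, and neither is a function of a single original variable.

In both cases the design is not identifying. There are $2^m-1$ nonempty subsets of $[m]$, so an identifying design exists exactly when $d\le2^m-1$.

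These models also meet the extra conditions of Section 2.3. They are smooth. The only edge that occurs is $k\to j$, and it has $\partial_kF_j>0$, so TRF holds. Every target is a root redrawn from its own law, so $V^e_{S_e}$ is uniform and independent of $U$, and the density on the paired support is constant. The lower bound thus holds in the smaller class as well.

For $d=1$ and $m=0$, distinctness is vacuous, and Theorem 4.1 gives $\tilde q\in\{q,1-q\}$. The map $\tilde g^{-1}\circ g$ is a diffeomorphism between intervals, hence strictly monotone, and both graphs are empty. Therefore $m^\star(1)=0$. ∎
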